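# The price of myopia in active sampling: One-step optimal subsamples versus optimal look-ahead designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active sampling estimates a finite population total by importance sampling, always using the probabilities that minimize the expected variance of the next draw. It ignores what that draw will teach about later ones. We ask how much is lost against the best strategy that plans all $n$ draws, when both use the same prior and are charged for variance in excess of the oracle design. Over Gaussian priors, the worst-case ratio has exact order $\log n/\log\log n$. Over arbitrary priors on finite-precision outputs that stay away from zero, it is bounded. When outputs can vanish, as crash indicators do, a cube-root law holds instead, and its exponent is best possible. No bound depends on the population size or restricts the dependence between outputs.

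## 1 Introduction

A deterministic simulator has $N$ possible inputs, with unknown outputs $\boldsymbol Y_1,\dots,\boldsymbol Y_N\in\mathbb R^d$. Writing $Y_i$ for the first coordinate of $\boldsymbol Y_i$, we wish to estimate
$$\theta=\sum_{i=1}^N Y_i$$
from $n$ sequential draws. In the active sampling method of Imberg et al. (2022), element $i$ is drawn with probability proportional to $(\hat y_i^2+\hat\sigma_i^2)^{1/2}$, where $\hat y_i$ and $\hat\sigma_i^2$ are its current predictive mean and variance. They show that this minimizes the expected variance contributed by the current iteration. But a draw also trains the model that guides all later draws, and the rule attaches no value to this. How far is it from optimal over the whole experiment?

Adaptive importance sampling is usually assessed against an oracle that knows the target. Portier and Delyon (2018) give conditions for attaining the oracle variance asymptotically. Borsos et al. (2018) and El Hanchi and Stephens (2020) bound the cumulative excess variance of methods with an imposed floor on the sampling probabilities. For finitely many arms with noisy feedback, Lu et al. (2018) explore by optimism, while Pedramfar and Ravanbakhsh (2026) show that greedy sampling nearly attains the worst-case optimal rates in Kullback–Leibler and total variation regret. Such rates do not tell us whether planning would help under a given prior, which may let a single output reveal a great deal about the others.

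Comparisons with the best feasible policy are known for other problems. Golovin and Krause (2011) obtain them under adaptive submodularity. Mussmann (2026) determines the approximation ratio of myopic design in Bayesian linear regression. Sellke and Valiant (2026) prove that Thompson sampling makes at most twice the optimal expected number of mistakes when the arms are independent. We know of no such comparison for active sampling, where the cost depends on the whole sampling distribution and dependence between elements is the reason for using a model.

**Contributions.** We compare the regret $G_n$ of the one-step rule, meaning its cumulative excess variance, with the least regret $R_n^*$ attainable under the same prior. For Gaussian priors we determine the worst-case ratio up to a universal constant, jointly in $n$ and $d$. For bounded $b$-bit outputs under any prior we prove $G_n\le Cn^{2/3}(1+bR_n^*)^{1/3}$, which is tight up to the cube root of a logarithm. If these outputs are also bounded away from zero, we obtain a ratio that does not depend on $n$.

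**Outline.** Section 2 gives an example, Section 3 defines the problem, and Section 4 states the results. Their scope is discussed in Section 5. All proofs are in Appendix A.

## 2 Motivating example

Suppose that $Y_i$ is a known scenario weight multiplied by a crash indicator. Part of the input space is known to produce crashes. In another part of comparable weight, each scenario produces a crash with a small probability $\gamma^2$. The one-step rule sends a fraction of order $\gamma$ of its draws to the second part. It pays an excess variance of order $\gamma$ per draw, but finds new crashes only at rate $\gamma^3$.

Now add diagnostic scenarios of negligible weight whose outcomes locate the crashes. The one-step rule almost never runs them, since they hardly contribute to $\theta$. A planner would run them first and sample with zero variance afterwards.

For $\gamma=n^{-1/3}$, Proposition 3 turns this into a population on which the one-step rule has mean squared error at least of order $n^{-4/3}$, while a planner achieves $O(n^{-2}\log n)$. It also shows that this loss is close to the worst possible for a planner with that error. Propositions 1 and 2 identify two settings in which no polynomial loss can occur.

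## 3 Sequential finite population sampling

We describe the model in Section 3.1 and the two strategies to be compared in Section 3.2. Throughout, $c$ and $C$ denote positive universal constants, logarithms are natural, and $0/0=0$.

### 3.1 Estimator and regret

The population $\boldsymbol Y=(\boldsymbol Y_i)_{i\le N}$ is drawn from a known prior with $\mathrm E Y_i^2<\infty$. A *strategy* $\pi$ selects at step $k$ an element $I_k$ from a probability vector $\pi_k$ and observes $\boldsymbol Y_{I_k}$. The vector $\pi_k$ is any function of the earlier selections and outputs such that, almost surely, $\pi_{ki}>0$ whenever $Y_i\neq0$. Batch designs are a special case. The estimator is
$$\hat\theta=\frac1n\sum_{k=1}^n\frac{Y_{I_k}}{\pi_{kI_k}} .$$

Put $L=\sum_i|Y_i|$, and for a probability vector $q$ let $\ell(q)=\sum_iY_i^2/q_i-L^2$. For every real $\lambda$,
$$\sum_i\frac{(|Y_i|-\lambda q_i)^2}{q_i}=\ell(q)+(\lambda-L)^2. \tag{1}$$
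Thus $\ell(q)\ge0$, with equality for the oracle design $q_i\propto|Y_i|$. Given $\boldsymbol Y$, the terms $Y_{I_k}/\pi_{kI_k}-\theta$ are martingale differences, so
$$\mathrm E(\hat\theta-\theta)^2=\frac{\mathrm E(L^2-\theta^2)}{n}+\frac{R_n(\pi)}{n^2},\qquad R_n(\pi)=\sum_{k=1}^n\mathrm E\,\ell(\pi_k). \tag{2}$$
We call $R_n(\pi)$ the *regret*. It is the only part of (2) that the strategy affects, and for nonnegative outputs it accounts for the entire error.

### 3.2 Myopic and optimal strategies

For a $\sigma$-field $\mathcal A$, let $s_i=\mathrm E[Y_i^2\mid\mathcal A]^{1/2}$ and $S=\sum_is_i$. By the Cauchy–Schwarz inequality, $q_i=s_i/S$ minimizes $\mathrm E\,\ell(q)$ among $\mathcal A$-measurable designs. (If $S=0$, take $q$ uniform.) The minimum is
$$r(\mathcal A)=\mathrm E S^2-\mathrm E L^2 .$$

The *myopic strategy* $g$ uses this design at every step, with $\mathcal A$ equal to its current history. It is the sampling rule of Imberg et al. (2022, Proposition 2), applied with exact posterior moments and batch size one. We write
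$$G_n=R_n(g),\qquad R_n^*=\inf_\pi R_n(\pi).$$
The strategies in the infimum may depend on the prior and on $n$, and may use unlimited computation. Additional randomization would not lower it.

## 4 The price of myopia

Gaussian outputs are treated in Section 4.1 and finite-precision outputs in Section 4.2. Section 4.3 describes the argument common to both.

### 4.1 Gaussian outputs

**Proposition 1 (Price of myopia, Gaussian prior).** *Let $n\ge\max(d,16)$ and*
$$\kappa=\frac{d\log n}{\log(d\log n)} .$$

*i) For every $N$ and every jointly Gaussian prior, $G_n\le C\kappa R_n^*$.*

*ii) There is a Gaussian prior for which $G_n\ge c\kappa$ and $R_n^*\le C$.*

The mean and covariance are arbitrary, and the covariance may be singular. The result therefore covers every Gaussian process surrogate with fixed hyperparameters, with or without a nugget. For scalar outputs the worst-case ratio has order $\log n/\log\log n$. By (2), the upper bound also holds for the ratio of mean squared errors. The proof is in Appendix A.2.

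### 4.2 Finite-precision outputs

We now allow any prior satisfying the following assumption.

**(A)** Each $\boldsymbol Y_i$ takes at most $2^b$ values, for an integer $b\ge1$, and $|Y_i|\le p_i$ for known weights $p_i>0$ with $\sum_ip_i=1$.

Weighted crash indicators satisfy (A) with $b=1$.

**Proposition 2 (Price of myopia, outputs bounded away from zero).** *Assume (A), and that $|Y_i|\ge\alpha p_i$ for all $i$ and some $\alpha\in(0,1]$. Then $G_n\le6b\alpha^{-4}R_n^*$ for all $n$.*

The behavior changes when zeros are allowed.

**Proposition 3 (Price of myopia, outputs that may vanish).**

*i) Under (A), for all $n$,*
$$G_n\le Cn^{2/3}(1+bR_n^*)^{1/3}. \tag{3}$$

*ii) For every $b\ge1$, $n\ge8$ and $\gamma\in[n^{-1/3},1/2]$, there is a prior with nonnegative scalar outputs satisfying (A) for which*
$$G_n\ge\frac{n\gamma}{64},\qquad R_n^*\le C\Big(1+\frac{n\gamma^3\log(1/\gamma)}{b}\Big).$$

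When $b\le n\gamma^3$, part ii) matches (3) up to a factor of order $\log^{1/3}(1/\gamma)$. Taking $\gamma=1/2$ and $b=n$ shows that a limit on precision is needed, since $G_n$ is then linear in $n$ while $R_n^*$ is bounded. Both propositions are proved in Appendix A.3. Dividing (3) by $n$ gives the following consequence.

**Corollary 1 (Oracle efficiency).** *Consider any sequence of populations and priors, indexed by $n$, that satisfy (A) with a fixed $b$. If some sequence of strategies attains the oracle mean squared error up to $o(1/n)$, then so does the myopic strategy.*

### 4.3 Why does planning gain so little?

A strategy with small regret must sample nearly in proportion to $|Y_i|$. We can therefore run a slowed-down copy of it that takes almost all of its draws from those of the myopic strategy. The number of extra draws the copy needs is controlled by the two regrets (Lemma 2). It remains to bound the value of these extra draws. For Gaussian priors each contributes at most $d$ dimensions, and under (A) at most $b$ bits.

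Several ingredients have precedents. The coupling is a form of rejection sampling, akin to that of Haghtalab et al. (2021), and Sellke and Valiant (2026) also argue by simulating a competing policy. Bounding regret by information gain is due to Russo and Van Roy (2016), with general exponents in Lattimore and György (2021). Lemma 4 is a version of the determinant argument of DeVore et al. (2013).

## 5 Discussion

Every adaptive importance sampler of the form in Section 3.1 is a competitor in $R_n^*$. Hence any regret guarantee for such a method, once averaged over the prior, transfers to the one-step rule through Propositions 1–3. The rule needs no exploration parameter and no knowledge of the horizon for this. Under (A) with $b$ fixed, planning can yield an unbounded gain only if outputs can be close to zero relative to their weights, as they are in crash simulation.

The results have limitations. They assume a correct prior, exact posterior updating after every draw, and a linear characteristic. The estimator is held fixed, and repeated selections count as draws. Proposition 1 is shown to be sharp for regret, not for total mean squared error. The constants are large and have not been optimized, and the logarithmic gap in Proposition 3 remains open.

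## 6 Conclusion

One-step optimality in active sampling implies guarantees over the whole horizon. The worst-case loss is a factor of order $\log n/\log\log n$ for scalar Gaussian outputs and a constant factor for finite-precision outputs bounded away from zero. Outputs that may vanish obey a cube-root law.

## Appendix A: Additional theoretical results and proofs

We use four standard facts.

1. **Ignorability.** Selection probabilities depend only on observed data. The posterior under any strategy is therefore the prior conditioned on the observed outputs, as if the selected set had been fixed in advance.
2. **Bounded densities.** A random variable with density at most $f$ has variance at least $1/(12f^2)$.
3. **Hellinger bound.** $\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2\le\mathrm{KL}(P\Vert Q)$ (Tsybakov, 2009, Lemma 2.4).
4. **Source coding.** A finitely valued variable with entropy $H$ has minimal expected prefix-code length, over $m$ symbols, between $H/\log m$ and $1+H/\log m$ (Cover and Thomas, 2006, Chapter 5).

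For the upper bounds, fix a strategy $\pi$ with $R=R_n(\pi)<\infty$. It suffices to prove them with $R$ in place of $R_n^*$. Let $\mathcal F_t$ be the myopic history after $t$ draws and $S_t$ the corresponding value of $S$. Put $\rho_t=\mathrm E\,\ell(g_t)=r(\mathcal F_{t-1})$. Then $G_n=\sum_{t=1}^n\rho_t<\infty$ and $\rho_1\le R$.

### A.1 Coupling with an arbitrary strategy

Define
$$w(\mathcal A)=\mathrm E\big[S^2-\mathrm E[L\mid\mathcal A]^2\big]=r(\mathcal A)+\mathrm E\,\mathrm{Var}(L\mid\mathcal A).$$
Enlarging $\mathcal A$ cannot increase $r(\mathcal A)$, so $\rho_t$ is nonincreasing.

**Lemma 1.** *i) If $\mathcal H_k$ is the history of any strategy $\pi$ after $k\ge1$ draws, then $w(\mathcal H_k)\le2\,\mathrm E\,\ell(\pi_k)$.*

*ii) Let $\Delta=\mathrm E\big[S\sum_i(s_i-\mathrm E[|Y_i|\mid\mathcal A])\big]$. Then $\Delta\le w(\mathcal A)\le2\Delta$ and $\mathrm E(S-L)^2\le2w(\mathcal A)$.*

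**Proof of Lemma 1.** Since $\pi_k$ is $\mathcal H_k$-measurable, $r(\mathcal H_k)\le\mathrm E\,\ell(\pi_k)$. By (1), the $\mathcal H_k$-measurable variable $|Y_{I_k}|/\pi_{kI_k}$ estimates $L$ with mean squared error $\mathrm E\,\ell(\pi_k)$. This bounds $\mathrm E\,\mathrm{Var}(L\mid\mathcal H_k)$ and proves i).

For ii), let $\lambda=\mathrm E[L\mid\mathcal A]\in[0,S]$. Then $S(S-\lambda)\le S^2-\lambda^2\le2S(S-\lambda)$. Minkowski's inequality gives $\mathrm E[L^2\mid\mathcal A]\le S^2$, and hence $\mathrm E[(S-L)^2\mid\mathcal A]\le2S(S-\lambda)$. ∎

We now construct the coupling. Fix a real number $M\ge4$. Run the myopic strategy, whose selections are from here on denoted by $I_t$. Alongside it run a copy of $\pi$, called the *follower*, on the same population. Let $\tau_t$ be the number of selections the follower has made after step $t$. At step $t$, put
$$q=\pi_{\tau_{t-1}+1},\qquad e_t=\sum_j(q_j/M-g_{tj})_+ .$$

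- Given $I_t=i$, the follower also selects $i$ with probability $\min\{1,q_i/(Mg_{ti})\}$.
- If it does not, it makes an *extra* selection of $j$ with probability $(q_j/M-g_{tj})_+/(1-1/M+e_t)$, and otherwise waits.

These decisions use uniform variables $U_t$ independent of each other, of $\boldsymbol Y$, and of the myopic run. Thus $\mathcal G_t=\mathcal F_t\vee\sigma(U_1,\dots,U_t)$ gives the same posterior as $\mathcal F_t$. Let $K$ be the number of extra selections in $n$ steps, and let $Z_t$ list the outputs of those made by step $t$. The follower's history at step $t$ is determined by $\mathcal G_t$ and $Z_t$.

**Lemma 2 (Coupling).** *If $f_l\ge0$ is a function of $\boldsymbol Y$ and the first $l$ selections of $\pi$, then*
$$\sum_{t=0}^{n-1}\mathrm Ef_{\tau_t}\le M\sum_{l=0}^{n-1}\mathrm Ef_l, \tag{S.1}$$
*where the right side refers to an ordinary run of $\pi$. Moreover,*
$$\mathrm E[L^2K]\le R+2G_n/M^2. \tag{S.2}$$

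**Proof of Lemma 2.** Condition on $\boldsymbol Y$ and everything before step $t$. The follower declines $I_t$ with probability $1-\sum_j\min(g_{tj},q_j/M)=1-1/M+e_t$. So it makes an extra selection with probability $e_t$, and selects $j$ with total probability
$$\min(g_{tj},q_j/M)+(q_j/M-g_{tj})_+=q_j/M .$$
It therefore performs an ordinary run of $\pi$, timed by an independent sequence of Bernoulli$(1/M)$ trials. Since $\sum_t\mathrm P(\tau_t=l)\le M$, (S.1) follows.

Suppose $L>0$ and put $o_j=|Y_j|/L$. Then
$$\Big(\frac{q_j}M-g_{tj}\Big)_+\le\frac{(q_j-2o_j)_+}M+\Big(\frac{2o_j}M-g_{tj}\Big)_+\le\frac{(o_j-q_j)^2}{Mq_j}+\frac{(o_j-g_{tj})^2}{M(M-2)g_{tj}} .$$
The last step uses the identity $(x-1)^2-M(M-2)(2x/M-1)=(x-M+1)^2$ with $x=o_j/g_{tj}$. By (1) and $M(M-2)\ge M^2/2$,
$$L^2e_t\le\ell(\pi_{\tau_{t-1}+1})/M+2\ell(g_t)/M^2 .$$
Take expectations, sum over $t$, and apply (S.1) with $f_l=\ell(\pi_{l+1})$. ∎

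### A.2 Gaussian outputs

For a set $A$ of elements, let $\sigma_i(A)$ be the conditional standard deviation of $Y_i$ given $(\boldsymbol Y_j)_{j\in A}$. It depends only on $A$ and is nonincreasing in $A$. Define
$$\phi(\sigma,y)=\frac{\sigma^2}{\sigma+|y|},\qquad\phi_i(A)=\phi(\sigma_i(A),Y_i),\qquad\Phi(A)=L\sum_i\phi_i(A).$$
The function $\phi$ is nondecreasing in $\sigma$, and for $\lambda>0$,
$$\phi(\sigma,y)\le\sigma,\qquad\phi(\lambda\sigma,y)\le\max(\lambda,\lambda^2)\,\phi(\sigma,y). \tag{S.3}$$

**Lemma 3.** *Let $\mathcal H$ be the history of a strategy after a fixed number of draws, $A$ its selected set, and $W=S\sum_i\sigma_i(A)^2/s_i$. Then*
$$\frac{\mathrm EW}{16}\le w(\mathcal H)\le2\,\mathrm EW,\qquad\frac{\mathrm EW}{12}\le\mathrm E\,\Phi(A)\le2\,\mathrm EW,\qquad\mathrm E\Big[S\sum_i\phi_i(A)\Big]\le2\,\mathrm EW .$$

**Lemma 4.** *Let $V$ be a subspace of a Hilbert space with $\dim V\le m$, where $m\ge1$, and let $\delta>0$. There is no sequence of $2m$ unit vectors, each within distance $\delta^2/2$ of $V$ and each at distance greater than $\delta$ from the span of its predecessors.*

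**Proof of Lemma 3.** Work conditionally on $\mathcal H$, so that $Y_i\sim\mathcal N(\mu_i,\sigma_i^2)$. Terms with $\sigma_i=0$ contribute nothing to the sums over $i$. Otherwise $|Y_i|$ has density at most $\sqrt{2/\pi}/\sigma_i$, so $\sigma_i^2/8\le\mathrm{Var}|Y_i|\le\sigma_i^2$. Thus
$$\frac{\sigma_i^2}{16s_i}\le s_i-\mathrm E|Y_i|=\frac{\mathrm{Var}|Y_i|}{s_i+\mathrm E|Y_i|}\le\frac{\sigma_i^2}{s_i},$$
and Lemma 1 ii) gives the bounds on $w$.

Since $s_i\le\sigma_i+|Y_i|+|Y_i-\mu_i|$, we have $\phi_i\le(\sigma_i^2/s_i)(1+|Y_i-\mu_i|/\sigma_i)$. Hence $\Vert\phi_i\Vert_2\le2\sigma_i^2/s_i$. With $\Vert L\Vert_2\le S$, this proves the two remaining upper bounds.

Finally, $\mathrm EY_j^4\le3s_j^4$, and Hölder's inequality gives $s_j^2\le(\mathrm E|Y_j|^{1/2})^{4/7}(\mathrm EY_j^4)^{3/7}$. So $(\mathrm E|Y_j|^{1/2})^2\ge s_j/6$, and by Cauchy–Schwarz,
$$\mathrm E\frac{|Y_j|}{\sigma_i+|Y_i|}\ge\frac{(\mathrm E|Y_j|^{1/2})^2}{\mathrm E(\sigma_i+|Y_i|)}\ge\frac{s_j}{12s_i} .$$
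Multiply by $\sigma_i^2$ and sum over $i$ and $j$. ∎

**Proof of Lemma 4.** The Gram matrix $\Gamma$ of such a sequence would have $\det\Gamma>\delta^{4m}$. Splitting the vectors along $V$ and $V^\perp$ writes $\Gamma$ as a sum of two positive semidefinite matrices, one of rank at most $m$ and one of trace at most $m\delta^4/2$. By Weyl's inequalities, the $m$ smallest eigenvalues of $\Gamma$ sum to at most $m\delta^4/2$. The $m$ largest sum to at most $\operatorname{tr}\Gamma=2m$. The arithmetic–geometric mean inequality gives $\det\Gamma\le2^m(\delta^4/2)^m=\delta^{4m}$, a contradiction. ∎

**Proof of Proposition 1 i).** Let $A_t=\{I_1,\dots,I_t\}$, and let $\tilde A_t$ be its union with the follower's selections up to step $t$. Put
$$F=\sum_{t=1}^{n-1}\mathrm E\,\Phi(A_t),\qquad\tilde F=\sum_{t=1}^{n-1}\mathrm E\,\Phi(\tilde A_t).$$
By Lemma 3, $F$ is finite and
$$G_n\le\rho_1+\sum_{t=1}^{n-1}w(\mathcal F_t)\le R+24F. \tag{S.4}$$

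*Step 1: the combined sample.* By Lemmas 1 and 3, the first $l\ge1$ selections of $\pi$ have expected $\Phi$ at most $64\,\mathrm E\,\ell(\pi_l)$. By monotonicity of $\Phi$ and (S.1), the events $\{\tau_t\ge1\}$ contribute at most $64MR$ to $\tilde F$.

If $\tau_t=0$, we use $\Phi(\tilde A_t)\le\Phi(A_1)$. The follower has then waited at steps $2,\dots,t$, an event independent of $\Phi(A_1)$. These terms contribute at most $\sum_{t\ge1}(1-1/M)^{t-1}\cdot64\rho_1\le64MR$. Hence $\tilde F\le128MR$.

*Step 2: blocks.* Fix an integer $B\ge2$, and set $\delta=1/(4B)$ and $\varepsilon=\delta^2/2$. Let $u=u(t)$ be the largest of $1,B,B^2,\dots$ not exceeding $t$. The times $1\le t<n$ with a common $u$ form a block, and the number of blocks is $J\le1+\log n/\log B$. Since $u(t)\ge\lceil t/B\rceil$, every nonnegative nonincreasing sequence satisfies
$$\sum_{t=1}^{n-1}a_{u(t)}\le B\sum_{t=1}^{n-1}a_t. \tag{S.5}$$
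Define
$$\mathcal C_t=\{i:\ \sigma_i(A_t)>\delta\sigma_i(A_u),\ \ \sigma_i(\tilde A_u)<\varepsilon\sigma_i(A_u)\}.$$
For $i\notin\mathcal C_t$, either $\sigma_i(A_t)\le\delta\sigma_i(A_u)$ or $\sigma_i(A_t)\le\sigma_i(\tilde A_u)/\varepsilon$. By (S.3),
$$\Phi(A_t)\le\delta\,\Phi(A_u)+\varepsilon^{-2}\Phi(\tilde A_u)+L\sum_{i\in\mathcal C_t}\phi_i(A_t). \tag{S.6}$$

We have $\phi_i(A_t)\le\sigma_i(A_t)\le S_tg_{t+1,i}$. If $S_t\le96L$, the last term of (S.6) is therefore at most $96L^2\sum_{i\in\mathcal C_t}g_{t+1,i}$. Otherwise it is at most $S_t\sum_i\phi_i(A_t)/96$. Given $\boldsymbol Y$ and the past of both runs, $I_{t+1}$ has law $g_{t+1}$. So Lemma 3 gives
$$\mathrm E\Big[L\sum_{i\in\mathcal C_t}\phi_i(A_t)\Big]\le96\,\mathrm E\big[L^2\,\mathbf 1\{I_{t+1}\in\mathcal C_t\}\big]+\tfrac14\mathrm E\,\Phi(A_t). \tag{S.7}$$

*Step 3: each block contains at most $2dK$ times with $I_{t+1}\in\mathcal C_t$.* Fix a realization of all selections. If $K=0$, then $\mathcal C_t$ is empty. Otherwise work in the Hilbert space spanned by the centered output coordinates under the prior. Let $V(A)$ be the span of those belonging to elements of $A$, so that $\sigma_i(A)$ is the distance from $Y_i-\mathrm EY_i$ to $V(A)$. The orthogonal complement $V$ of $V(A_u)$ in $V(\tilde A_u)$ has dimension at most $dK$.

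For each $t$ in the block with $i=I_{t+1}\in\mathcal C_t$, take the component of $Y_i-\mathrm EY_i$ orthogonal to $V(A_u)$ and divide it by its norm $\sigma_i(A_u)>0$. This unit vector is within $\varepsilon$ of $V$. It is at distance greater than $\delta$ from $V(A_t)$, which contains all earlier such vectors of the block. Lemma 4 proves the claim.

*Step 4: summation.* Sum the expectation of (S.6) over $t$, using (S.5), (S.7) and Step 3:
$$F\le\tfrac14F+B\varepsilon^{-2}\tilde F+192\,dJ\,\mathrm E[L^2K]+\tfrac14F .$$
Together with (S.2), (S.4) and Step 1, this gives, for a universal $C_1\ge8$,
$$G_n\le C_1\big(B^5MR+dJR+dJ\,G_n/M^2\big).$$
Choose $M=(2C_1dJ)^{1/2}\ge4$. Then $G_n\le C(B^5\sqrt{dJ}+dJ)R$.

Finally, let $D=d\log n>e$ and $B=\lceil D^{1/12}\rceil$. Since $n\ge d$, we have $\log D\le2\log n$, and so $d\le2\kappa$. Thus $dJ\le d+12\kappa\le14\kappa$, while $B^5\le32D^{5/12}\le C\sqrt\kappa$. Hence $G_n\le C\kappa R$. ∎

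**Proof of Proposition 1 ii).** With $D=d\log n$, now set
$$\varepsilon=D^{-2},\qquad J=1+\Big\lfloor\frac{\log(n/d)}{4\log D}\Big\rfloor,\qquad\omega_j=\frac{\varepsilon^{2(j-1)}}{8d}\quad(1\le j\le J).$$
Then $\varepsilon<1/2$, $1\le1/(8\omega_j)\le n$, $d\sum_j\omega_j\le1$ and $\kappa/5\le dJ\le2D$. Let $\zeta_{hj}$, for $1\le h\le d$ and $0\le j\le J$, be independent standard normal variables. The population consists of

- an anchor with $Y=1$;
- a key with output vector $(\zeta_{10},\dots,\zeta_{d0})/(4n)$;
- elements $(h,j)$, $1\le j\le J$, with $Y_{hj}=\omega_jX_{hj}$, where $X_{hj}=\zeta_{h,j-1}+\varepsilon\zeta_{hj}$.

All other output coordinates are zero. Once the key is known, each element of a chain nearly determines the next. Without the key, the elements are nearly independent.

*The myopic strategy.* The anchor ensures $S_t\ge1$, so $\mathrm P(I_t=i)\le(\mathrm EY_i^2)^{1/2}$. For $t\le1/(8\omega_j)$, it follows that with probability at least $1/2$ neither the key nor $(h,j)$ belongs to $A_t$. By the triangle inequality, any linear combination of the $X_{hj}$ has standard deviation at least $1-\varepsilon$ times the Euclidean norm of its coefficients. So $\sigma_{hj}(A_t)\ge\omega_j/2$ on that event, and
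$$\mathrm E\frac{\sigma_{hj}(A_t)^2}{s_{hj}}\ge\frac{(\mathrm E\,\sigma_{hj}(A_t))^2}{\mathrm E\,s_{hj}}\ge\frac{(\omega_j/4)^2}{2\omega_j}=\frac{\omega_j}{32}.$$
Lemmas 1 and 3 now give
$$2G_n\ge\sum_{t=1}^nw(\mathcal F_t)\ge\sum_{h,j}\Big\lfloor\frac1{8\omega_j}\Big\rfloor\frac{\omega_j}{512}\ge\frac{dJ}{8192}\ge c\kappa .$$

*A look-ahead strategy.* We sample in proportion to scores $a_i$. Until the key is drawn, the anchor and the key have score $1$ and $(h,j)$ has score $\omega_j$. Afterwards the anchor and the key have score $|Y_i|$, and each chain $h$ has a pointer, initially at $1$. When the pointer is at $j$,
$$a_{hl}=|Y_{hl}|\quad(l<j),\qquad a_{hj}=\omega_j(|\zeta_{h,j-1}|+\varepsilon),\qquad a_{hl}=\omega_l\quad(l>j).$$
The pointer advances when $(h,j)$ is drawn, and stops at $J+1$. The value $\zeta_{h,j-1}$ can be computed from the key and the preceding elements of the chain, so this is a valid strategy.

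The sum of the scores never exceeds
$$\bar a=3+|Y_{\rm key}|+\sum_{h,j}\omega_j(|\zeta_{h,j-1}|+|\zeta_{hj}|),$$
and $\Vert\bar a\Vert_4\le C$. By (1) with $\lambda=\sum_ia_i$, each step costs at most $\bar a\sum_i(|Y_i|-a_i)^2/a_i$. Given $\boldsymbol Y$, the expected wait for the key is at most $\bar a$. The expected time that pointer $h$ spends at $j$ is at most $\bar a/\{\omega_j(|\zeta_{h,j-1}|+\varepsilon)\}$. The regret is therefore at most $\mathrm E[\bar a^2(T_0+\sum_{h,j}T_{hj})]$, where
$$T_0=(|Y_{\rm key}|-1)^2+\sum_{h,j}\omega_j(|X_{hj}|-1)^2,$$
$$T_{hj}=\frac{\varepsilon^2(1+|\zeta_{hj}|)^2}{(|\zeta_{h,j-1}|+\varepsilon)^2}+\frac1{\varepsilon\omega_j}\sum_{l>j}\omega_l(|X_{hl}|-1)^2 .$$

Minkowski's inequality gives $\Vert T_0\Vert_2\le C$. For a standard normal $\zeta$ we have $\mathrm E[\varepsilon^4(|\zeta|+\varepsilon)^{-4}]\le\varepsilon$, and also $\sum_{l>j}\omega_l\le2\varepsilon^2\omega_j$. Hence $\Vert T_{hj}\Vert_2\le C\sqrt\varepsilon=C/D$. By Cauchy–Schwarz, $R_n^*\le C(1+dJ/D)$, which is bounded because $dJ\le2D$. ∎

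### A.3 Finite-precision outputs

Assume (A), so that $S_t\le1$ and $G_n\le n$. Let $Z$ be a finitely valued variable determined by $\boldsymbol Y$ and $\mathcal G_t$. Write $H_t(Z)$ for the entropy of its conditional law given $\mathcal G_t$, and let
$$\iota_t(Z)=H_t(Z)-\mathrm E[H_{t+1}(Z)\mid\mathcal G_t]$$
be the information about $Z$ in the next myopic draw.

**Lemma 5 (Value of side information).** *We have*
$$r(\mathcal F_t)-r(\mathcal G_t\vee\sigma(Z))\le\mathrm E\big[(4S_t^4\,\iota_t(Z))^{1/3}\big].$$
*If $|Y_i|\ge\alpha p_i$ for all $i$, the left side is also at most $\alpha^{-2}\,\mathrm E\,\iota_t(Z)$.*

**Proof of Lemma 5.** Work conditionally on $\mathcal G_t$, and let $\beta_i$ be the mutual information between $Z$ and $\boldsymbol Y_i$. Since $(I_{t+1},U_{t+1})$ is independent of $(\boldsymbol Y,Z)$, we have $S\,\iota_t(Z)=\sum_is_i\beta_i$.

Let $\tilde s_i=\mathrm E[Y_i^2\mid Z]^{1/2}$ and $\tilde S=\sum_i\tilde s_i$. Because $\mathrm E\tilde s_i^2=s_i^2$,
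$$v_i:=\mathrm E(s_i-\tilde s_i)^2=2s_i(s_i-\mathrm E\tilde s_i)\le2s_i^2 .$$
Consequently,
$$\mathrm E[S^2-\tilde S^2]\le2S\,\mathrm E[S-\tilde S]=S\sum_iv_i/s_i. \tag{S.8}$$

Let $P$ and $P_Z$ be the laws of $\boldsymbol Y_i$ before and after conditioning on $Z$. Then $s_i$ and $\tilde s_i$ are the Euclidean norms of $y\sqrt P$ and $y\sqrt{P_Z}$, where $y$ denotes the first output coordinate. So $|s_i-\tilde s_i|\le p_i\Vert\sqrt P-\sqrt{P_Z}\Vert$, and the Hellinger bound gives $v_i\le p_i^2\beta_i$.

The two bounds on $v_i$ yield $v_i^3\le4s_i^4p_i^2\beta_i$. By Hölder's inequality,
$$\sum_i\frac{v_i}{s_i}\le\sum_ip_i^{2/3}(4s_i\beta_i)^{1/3}\le(4S\,\iota_t(Z))^{1/3}.$$
If $|Y_i|\ge\alpha p_i$, then also $v_i/s_i\le\alpha^{-2}s_i\beta_i$. Insert either estimate in (S.8) and take expectations. ∎

**Proof of Proposition 2.** Let $h_t=\mathrm EH_t(Z_t)$, so that $h_0=0$. Given $\mathcal G_{t+1}$ and $Z_t$, we know whether step $t+1$ has an extra selection and which element it selects. The chain rule for entropy gives
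$$h_{t+1}\le h_t-\mathrm E\,\iota_t(Z_t)+b\,\mathrm P(\text{extra selection at step }t+1).$$
Since $h_n\ge0$ and $L\ge\alpha$,
$$\sum_{t=0}^{n-1}\mathrm E\,\iota_t(Z_t)\le b\,\mathrm EK\le b\alpha^{-2}\,\mathrm E[L^2K].$$
Also $r(\mathcal G_t\vee\sigma(Z_t))\le\mathrm E\,\ell(\pi_{\tau_t+1})$. Lemmas 2 and 5 now give
$$G_n\le MR+b\alpha^{-4}(R+2G_n/M^2).$$
With $M=4\sqrt b\,\alpha^{-2}$, we obtain $\tfrac78G_n\le5b\alpha^{-4}R$. ∎

**Proof of Proposition 3 i).** Let $Q=1+bR$. Since $G_n\le n$, we may assume $Q\le n$.

The bound (S.2) says little about $K$ when $L$ is small, so we discard the side information in that case. Fix an integer $1\le u\le n/2$ and let $\Omega=\{L\ge S_u^2/64\}$. Let $Z$ equal $Z_u$ on $\Omega$ and a special symbol otherwise.

Given $\mathcal G_u$, encode $Z$ by one bit indicating $\Omega$, followed on $\Omega$ by $b$ bits for each extra selection. This is a prefix code: a decoder can replay the follower, and so knows which element comes next and when to stop. Hence $H_u(Z)\le1+b\,\mathrm E[K\mathbf 1_\Omega\mid\mathcal G_u]$, and by (S.2),
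$$\mathrm E[S_u^4H_u(Z)]\le1+64^2\,b\,\mathrm E[L^2K]\le C(Q+bG_n/M^2). \tag{S.9}$$

Consider the design equal to $\pi_{\tau_u+1}$ on $\Omega$ and to $p=(p_i)$ otherwise. It is measurable with respect to $\mathcal G_u\vee\sigma(Z)$. Outside $\Omega$ we have $L\le S_u/2$, so
$$\ell(p)\le L\le S_u^2/64\le(S_u-L)^2/16 .$$
Lemma 1 gives $\mathrm E(S_u-L)^2\le4\rho_u$. Therefore, for all $t\ge u$,
$$r(\mathcal G_t\vee\sigma(Z))\le\mathrm E\,\ell(\pi_{\tau_u+1})+\rho_u/4. \tag{S.10}$$

For $t\ge u$, Minkowski's inequality gives $\mathrm E[S_t^2\mid\mathcal G_u]\le S_u^2$. The information terms telescope, so $\sum_{t=u}^{2u-1}\mathrm E[\iota_t(Z)\mid\mathcal G_u]\le H_u(Z)$. By Hölder's inequality,
$$\frac1u\sum_{t=u}^{2u-1}\mathrm E\big[(S_t^4\iota_t(Z))^{1/3}\mid\mathcal G_u\big]\le\big(S_u^4H_u(Z)/u\big)^{1/3}.$$
Average Lemma 5 over these $t$, noting that $\rho_{2u}\le r(\mathcal F_t)$. With (S.9), (S.10) and Jensen's inequality,
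$$\rho_{2u}\le\mathrm E\,\ell(\pi_{\tau_u+1})+\frac{\rho_u}4+C\Big(\frac{Q+bG_n/M^2}{u}\Big)^{1/3}.$$

Since $G_n\le\rho_1+2\sum_{u\le n/2}\rho_{2u}$, summation and (S.1) give
$$G_n\le R+2MR+\tfrac12G_n+Cn^{2/3}(Q+bG_n/M^2)^{1/3}.$$
Take $M=4\sqrt b\,(n/Q)^{1/3}\ge4$ and put $T=n^{2/3}Q^{1/3}$. Then $R\le MR\le4T$ and $n^2b/M^2=T^2/16$. Thus $G_n/T\le C+C(G_n/T)^{1/3}$, which bounds $G_n/T$ by a universal constant. ∎

**Proof of Proposition 3 ii).** Let $m=\lceil2n\gamma\rceil\le3n\gamma$, and let $X_1,\dots,X_m$ be independent Bernoulli$(\gamma^2)$ variables. Their joint entropy is at most $Cn\gamma^3\log(1/\gamma)$. Choose a prefix code for this vector over $2^b$ symbols, with expected length at most $1+Cn\gamma^3\log(1/\gamma)/b$. Let $m'$ be its maximal length. The population consists of

- an anchor with $Y=p=3/4-1/(8n)$;
- $m$ crash elements with $p_i=1/(4m)$ and $Y_i=p_iX_i$;
- $m'$ diagnostic elements, each of weight $1/(8nm')$.

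The $l$th diagnostic element reports the $l$th code symbol as one of $2^b$ equally spaced values from zero to its weight. It equals zero if the codeword has already ended. Assumption (A) holds.

Under the myopic strategy $S_t\ge1/2$, so $\mathrm P(I_t=i)\le2(\mathrm EY_i^2)^{1/2}$. In $n$ steps, some diagnostic element is selected with probability at most $1/4$, and a given crash element $i$ with probability at most $1/4$. If neither has happened by step $t$, the posterior of $X_i$ equals its prior, and
$$s_i-\mathrm E[|Y_i|\mid\mathcal F_t]=\frac{\gamma-\gamma^2}{4m}\ge\frac\gamma{8m}.$$
Lemma 1 gives $w(\mathcal F_t)\ge\gamma/32$ for $1\le t\le n$, and hence $G_n\ge n\gamma/64$.

A look-ahead strategy reads the codeword in order. It samples from the equal mixture of $p$ and the point mass at the next unread diagnostic element. Each such step has $\ell\le2$, and each symbol takes at most two steps in expectation. Once the codeword is complete, $\boldsymbol Y$ is known and the oracle design has $\ell=0$. So $R_n^*$ is at most four times the expected code length. ∎
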